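# A Short Proof That Shuffle Ideals Are Learnable from I.I.D. Strings

Claude

*Autonomous unpublished manuscript*

## Abstract

A shuffle ideal is the set of strings that contain a given pattern as a subsequence, where each position of the pattern may allow several symbols. Chen (2014) showed that these languages can be learned from $O(sn)$ statistical queries when the $n$ symbols of an example are drawn independently from one unknown distribution on $s$ letters. That analysis rests on the strong unimodality of sums of geometric variables. We give a short, self-contained proof that needs only the insertion of one symbol into a string and a union bound over $n$ sliding windows. The proof also allows larger tolerances: $\epsilon/(16sn)$ for conditional queries and $\epsilon^2/(256sn^2)$ for ordinary queries, in place of tolerances of order $\epsilon^2/(sn^2)$ and $\epsilon^4/(s^2n^3)$.

## 1 Introduction

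Which regular languages can be learned from random labeled strings is an old question in learning theory. In Valiant's PAC model ([9]), the full class is hard under cryptographic assumptions ([6]). Positive results therefore restrict the languages, the distribution, or both.

This paper concerns the *(extended) shuffle ideals* $\Sigma^*U_1\Sigma^*\cdots\Sigma^*U_L\Sigma^*$, where each $U_j$ is a set of symbols. Such an ideal is *principal* if every $U_j$ is a singleton. Angluin et al. [1] show that principal ideals are not efficiently properly PAC learnable unless RP=NP, but are learnable from statistical queries under the uniform distribution. The main theorem of Chen [2] extends the positive result to extended ideals and to all element-wise i.i.d. distributions. Mousawi et al. [7] study shuffle ideals in the different setting of membership and contrastive queries.

The only proof of Chen's theorem known to us is the original one. Its main task is to bound from below the probability that the pattern is first completed at position $n$. It writes the completion time as a sum of geometric variables, invokes the equivalence of log-concavity and strong unimodality, shows that the mode increases with the pattern length, and argues separately on the two sides of the mode. Our contribution is to replace this whole chain with one union bound (Lemma 3). We also replace the clustering of query answers with a comparison against a single threshold.

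Several ingredients are inherited. Recovering the pattern from left to right, by examining the symbol that follows the known prefix, is due to [1]. Testing the constant hypotheses, discarding rare symbols, and observing that a non-matching symbol can be deleted all appear in [2]. Lemma 3 is a hybrid argument in the style of [4], and it can also be deduced from the Efron–Stein inequality ([3, 8]). We use no result of these papers in our proofs.

Section 2 fixes notation. Section 3 gives the algorithm, the theorem and an extension to strings of varying length. Appendix A contains the complete proof of the theorem.

## 2 Preliminaries

Let $\Sigma$ be an alphabet of size $s$ and let $\lambda$ be the empty string. We write $x[i,j]=x_i\cdots x_j$, which is $\lambda$ if $j<i$.

**Definition 1 (Augmented string and shuffle ideal)** *An augmented string $V=V_1\cdots V_\ell$ is a sequence of subsets of $\Sigma$. A string $x$ contains $V$, written $V\sqsubseteq x$, if there are positions $i_1<\dots<i_\ell$ with $x_{i_j}\in V_j$ for all $j$. The shuffle ideal of $V$ is $\text{Ш}(V)=\{x: V\sqsubseteq x\}$, and Ш is the class of all such ideals.*

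Let $I_{V\sqsubseteq x}$ be the length of the shortest prefix of $x$ that contains $V$, or $\infty$ if there is none. One greedy scan of $x$ computes it. If $v$ is the shortest prefix of $vw$ containing $V$, then no embedding of $V$ ends before the end of $v$. Hence, for every augmented string $Z$,

$$VZ\sqsubseteq vw\iff Z\sqsubseteq w. \tag{1}$$

Examples are *element-wise i.i.d.* if $x\sim\mu^n$ for some distribution $\mu$ on $\Sigma$, where $n\ge1$. The label of $x$ is $y=+1$ if $U\sqsubseteq x$ and $y=-1$ otherwise. The learner knows neither $\mu$, nor the target $U$, nor its length $L$. We write $\operatorname{err}(V)$ for the probability that $\text{Ш}(V)$ mislabels $x$, and $\operatorname{err}(V\mid G)$ for this probability given an event $G$. As in [2], the error parameter satisfies $0<\epsilon<1/2$.

**Definition 2 (Statistical query: [5, 2])** *A statistical query at tolerance $\tau$ specifies an event $A$ about $(x,y)$ and receives a number within $\tau$ of $\Pr[A]$. A conditional query also specifies an event $C$ and receives a number within $\tau$ of $\Pr[A\mid C]$. A query is legitimate and feasible if its events are decidable in polynomial time and its condition, if any, has at least inverse polynomial probability.*

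## 3 Learning shuffle ideals from i.i.d. strings

### 3.1 Statistical query algorithm

For an augmented string $V$, define

$$\theta_V(x)=x_t,\qquad t=\min\{I_{V\sqsubseteq x}+1,\ |x|\}.$$

This is the symbol just after the shortest prefix containing $V$, or the last symbol of $x$ if there is no such symbol. Put

$$\eta=\frac{\epsilon}{16n},\qquad \tau=\frac{\epsilon}{16sn}.$$

To *test* $V$ is to query $\operatorname{err}(V)$. If the answer is at most $\epsilon-\tau$, the algorithm outputs $V$ and halts. Otherwise $V$ *fails* and the algorithm continues.

1. Test $\lambda$ and $\Sigma^{n+1}$. These are the all-positive and all-negative hypotheses.
2. Query $\Pr[x_1=a]$ for each $a\in\Sigma$, and let $\Gamma$ be the set of symbols whose answer exceeds $5\tau$. Let $G$ be the event that all symbols of $x$ lie in $\Gamma$. Query $\rho=\Pr[y=+1\mid G]$, and call the answer $\hat\rho$.
3. Starting from $V=\lambda$, repeat the following round. For each $a\in\Gamma$, query
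$$\rho_a=\Pr[y=+1\mid G,\ \theta_V(x)=a],$$
and call the answer $\hat\rho_a$. Append the set $\{a\in\Gamma:\hat\rho_a\ge\hat\rho-2\eta\}$ to $V$, and test $V$.

Thus a symbol is kept unless seeing it next makes a positive label noticeably less likely.

In [2], a string with $V\not\sqsubseteq x[1,n-1]$ satisfies the query condition for every $a$. Here it satisfies the condition only for its last symbol. This choice keeps the frequency of $a$ from distorting $\rho_a$.

### 3.2 PAC learnability of ideal Ш

**Theorem 1** *For every target in Ш and every element-wise i.i.d. distribution on $\Sigma^n$, the algorithm outputs an augmented string $V$ with $\operatorname{err}(V)\le\epsilon$ in time polynomial in $s$, $n$ and $1/\epsilon$. It can be run with $O(sn)$ legitimate and feasible conditional statistical queries at tolerance*

$$\tau=\frac{\epsilon}{16sn},$$

*or with $O(sn)$ ordinary statistical queries at tolerance*

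$$\bar\tau=\frac{\epsilon^2}{256sn^2}.$$

This implies both parts of Theorem 1 of [2], because the tolerances stated there are smaller:

$$\frac{\epsilon^2}{40sn^2+4\epsilon}<\tau,\qquad
\Big(1-\frac{\epsilon}{20sn^2+2\epsilon}\Big)\frac{\epsilon^4}{16sn(10sn^2+\epsilon)}<\frac{\epsilon^4}{160s^2n^3}<\bar\tau .$$

The proof consists of three lemmas, which we state here and prove in Appendix A. The first says that conditioning on $G$ costs little. Let $\nu$ be $\mu$ conditioned on $\Gamma$, so that $x\sim\nu^n$ given $G$.

**Lemma 1** *Suppose the algorithm reaches Step 2. Then $\Pr[G]>3/4$, and $\nu(a)>4\tau$ for all $a\in\Gamma$. Every $V$ that fails a test, in Step 1 or Step 3, has $\operatorname{err}(V\mid G)>\epsilon/2$.*

On $G$, the target gives the same labels as $W=(U_1\cap\Gamma)\cdots(U_L\cap\Gamma)$. Define

$$F_k=\Pr_{z\sim\nu^k}[W\sqsubseteq z],$$

so that $\rho=F_n$. The second lemma says that a wrong symbol wastes exactly one position, while a right symbol is at least as good as a random one.

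**Lemma 2** *Let $V=W[1,\ell]$ with $0\le\ell<L$, and let $a\in\Gamma$. Then $\Pr[\theta_V(x)=a\mid G]=\nu(a)$. Moreover, $\rho_a=F_{n-1}$ if $a\notin W_{\ell+1}$, and $\rho_a\ge F_n$ if $a\in W_{\ell+1}$.*

The third says that losing one position is noticeable unless the label is almost constant.

**Lemma 3** $\;F_n-F_{n-1}\ \ge\ F_n(1-F_n)/n$.

Once both constant hypotheses have failed, Lemmas 1 and 3 give $F_n-F_{n-1}>4\eta$. By Lemma 2, each round then recovers the next element of $W$ exactly.

### 3.3 A generalization to strings of varying length

Suppose that the length $N$ has an arbitrary unknown distribution on $\{1,\dots,n\}$, and that $x\sim\mu^k$ given $N=k$. Chen [2] runs a separate learner for each length and uses $O(sn^2)$ queries. One run of our algorithm suffices if Step 1 tests all of $\Sigma^0,\dots,\Sigma^{n+1}$.

Assume that all these tests fail. Lemma 1 holds with the same proof. Given $G$ and $N=k$, we have $x\sim\nu^k$. By Lemma 2 at each length, given $G$ the symbol $\theta_V(x)$ has distribution $\nu$ and is independent of $N$. Averaging over $N$, a symbol $a\in W_{\ell+1}$ has $\rho_a\ge\rho=\mathbf E[F_N\mid G]$, and every other $a\in\Gamma$ has $\rho_a=\mathbf E[F_{N-1}\mid G]$.

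Let $m$ be the least $k\le n$ with $F_k\ge1/2$, or $n+1$ if there is none. Since $F_k$ is nondecreasing, $\Sigma^m$ predicts a most likely label at every length, given $G$. For $a\notin W_{\ell+1}$, Lemmas 3 and 1 therefore give

$$\rho-\rho_a\ \ge\ \frac{\mathbf E[\min\{F_N,1-F_N\}\mid G]}{2n}\ =\ \frac{\operatorname{err}(\Sigma^m\mid G)}{2n}\ >\ 4\eta .$$

This is the separation (2) of Appendix A, and the rest of the proof there applies unchanged.

**Corollary 1** *Theorem 1 also holds for element-wise i.i.d. strings of random length in $\{1,\dots,n\}$, with $O(sn)$ queries, the same tolerances, and a single augmented string as output.*

## 4 Discussion

Learning shuffle ideals from i.i.d. strings requires no information about the shape of the completion-time distribution. Lemma 3 holds for every language closed under inserting symbols, and only Lemma 2 uses the form of the pattern. The factor $1/n$ in Lemma 3 is sharp: for $W=\{a\}$, the ratio of the two sides tends to $1$ as $\nu(a)\to0$. We do not claim that the tolerances in Theorem 1 are optimal. The separate results of [2] on Markovian and product distributions are not treated here.

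## References

[1] D. Angluin, J. Aspnes, S. Eisenstat, and A. Kontorovich. On the learnability of shuffle ideals. *Journal of Machine Learning Research*, 14:1513–1531, 2013.

[2] D. Chen. Learning shuffle ideals under restricted distributions. In *Advances in Neural Information Processing Systems 27*, pages 757–765, 2014. With supplementary appendix.

[3] B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9(3):586–596, 1981.

[4] S. Goldwasser and S. Micali. Probabilistic encryption. *Journal of Computer and System Sciences*, 28(2):270–299, 1984.

[5] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6):983–1006, 1998.

[6] M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, 41(1):67–95, 1994.

[7] S. M. Mousawi, P. San Pietro, and S. Zilles. Learning shuffle ideals with membership queries and contrastive examples. arXiv:2609.32820, 2026.

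[8] J. M. Steele. An Efron–Stein inequality for nonsymmetric statistics. *Annals of Statistics*, 14(2):753–758, 1986.

[9] L. G. Valiant. A theory of the learnable. *Communications of the ACM*, 27(11):1134–1142, 1984.

## A Proof of Theorem 1

The analysis assumes only that ordinary queries are answered within $\tau$ and conditional queries within $\eta$. Since $\tau\le\eta$, an oracle of tolerance $\tau$ meets both requirements.

**Proof of Lemma 1** Symbols outside $\Gamma$ have $\mu(a)\le6\tau$. A union bound over symbols and positions gives $\Pr[\neg G]\le6sn\tau=3\epsilon/8<1/4$. Symbols in $\Gamma$ have $\nu(a)\ge\mu(a)>4\tau$. If $V$ fails a test, then $\operatorname{err}(V)>\epsilon-2\tau\ge7\epsilon/8$, so

$$\operatorname{err}(V\mid G)\ \ge\ \operatorname{err}(V)-\Pr[\neg G]\ >\ \epsilon/2. \qquad ∎$$

**Proof of Lemma 2** Split each $z\in\Gamma^{n-1}$ as $z=vw$, where $v$ is the shortest prefix containing $V$, or $v=z$ if there is none. Put $z^a=vaw$. The map $z\mapsto z^a$ is a bijection from $\Gamma^{n-1}$ onto $\{x\in\Gamma^n:\theta_V(x)=a\}$, whose inverse deletes the position read by $\theta_V$. It multiplies probabilities by $\nu(a)$. Hence $\Pr[\theta_V(x)=a\mid G]=\nu(a)$, and

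$$\rho_a=\Pr_{z\sim\nu^{n-1}}[W\sqsubseteq z^a].$$

Write $W=VZ$, where $Z$ is nonempty and begins with $W_{\ell+1}$. If $V\not\sqsubseteq z$, then neither $z$ nor any $z^b=zb$ contains $W$. If $V\sqsubseteq z$, then (1) gives, for every $b\in\Gamma$,

$$W\sqsubseteq z\iff Z\sqsubseteq w,\qquad\quad W\sqsubseteq z^b\iff Z\sqsubseteq bw .$$

If $a\notin W_{\ell+1}$, then $aw$ contains $Z$ exactly when $w$ does, so $\rho_a=F_{n-1}$. If $a\in W_{\ell+1}$, then $aw$ contains $Z$ whenever $bw$ does. In that case $\rho_a\ge\rho_b$ for all $b\in\Gamma$, and so $\rho_a\ge\sum_b\nu(b)\rho_b=F_n$. ∎

**Proof of Lemma 3** Draw $z\sim\nu^{2n}$ and consider the windows $z[i,i+n-1]$ for $1\le i\le n+1$. The first and last windows are disjoint, so with probability $F_n(1-F_n)$ the first contains $W$ and the last does not. When this happens, some window contains $W$ and the next does not. So for some $i\le n$,

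$$W\sqsubseteq z[i,i+n-1]\quad\text{and}\quad W\not\sqsubseteq z[i+1,i+n-1].$$

For each fixed $i$ this event has probability $F_n-F_{n-1}$, because the longer string contains $W$ whenever the shorter one does. A union bound gives $F_n(1-F_n)\le n(F_n-F_{n-1})$. ∎

**Proof of Theorem 1** Any output has passed a test and so has error at most $\epsilon$. It remains to bound the number of rounds and to implement the queries.

*Halting.* Suppose both tests in Step 1 fail. By Lemma 1, both $1-F_n$ and $F_n$ exceed $\epsilon/2$, which forces $1\le L\le n$. One of these two numbers is at least $1/2$, so Lemma 3 gives $F_n-F_{n-1}>\epsilon/(4n)=4\eta$. By Lemma 2, in a round that starts with $V=W[1,\ell]$ and $\ell<L$,

$$\rho_a\ge\rho\ \text{ for } a\in W_{\ell+1},\qquad \rho_a<\rho-4\eta\ \text{ for } a\in\Gamma\setminus W_{\ell+1}. \tag{2}$$

Since $\hat\rho_a-\hat\rho$ is within $2\eta$ of $\rho_a-\rho$, the round appends exactly $W_{\ell+1}$. By induction, the algorithm either halts earlier or tests $W$ in round $L$. As $\operatorname{err}(W\mid G)=0$, Lemma 1 shows that $W$ cannot fail. There are thus at most $n$ rounds and at most $(s+1)(n+1)+2$ queries.

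*Feasibility.* Each queried event is decided by scanning the example, so the algorithm runs in polynomial time. By Lemmas 1 and 2, each condition has probability $\Pr[G]$ or $\Pr[G]\,\nu(a)$, and both exceed $3\tau$.

*Ordinary queries.* Ask all queries at tolerance $\bar\tau=\eta\tau\le\tau$. To estimate $\Pr[A\mid C]$, query $q=\Pr[A\cap C]$ and $p=\Pr[C]$, and use the ratio of the answers $\hat q$ and $\hat p$. Since $q\le p$ and $\hat p>3\tau-\bar\tau\ge2\tau$,

$$\left|\frac{\hat q}{\hat p}-\frac qp\right|=\frac{\big|(\hat q-q)-(q/p)(\hat p-p)\big|}{\hat p}\le\frac{2\bar\tau}{2\tau}=\eta .$$

This is the accuracy the analysis assumes, and the number of queries at most doubles. ∎
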